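# Choosing Instruments in Nonparametric Instrumental Regression: Exact Exponents for Normal Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the estimation of a function $\varphi$ defined by $E[Y-\varphi(Z)\mid W]=0$ when $Z$ and $W$ are jointly normal. The function satisfies a source condition of known order $\beta\ge1$ for one of several identifying subvectors of $W$, but we do not know which. If no linear combination of the regressors has a first-stage $R^2$ above $1/6$, the minimax squared error is $N^{-\tau+o(1)}$. For every design, $\tau$ is given by the plurisubharmonic measure of a union of two complex ellipsoids. A Tikhonov estimator attains it without knowledge of the covariance matrix. The infimum of $\tau$ over designs of all dimensions is exactly $\max\{1/2,\beta/(\beta+2)\}$. It is $\beta^2/(\beta^2+2\beta-1)$ if the candidates are nested, and $\beta/(\beta+1)$ if the right one is known.

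Key words: instrumental variables, choice of instruments, source condition, minimax lower bound, plurisubharmonic measure

## 1 Introduction

Consider a structural equation with endogenous regressors $Z$ and instruments $W$:

$$Y=\varphi(Z)+U,\qquad E[U\mid W]=0.\tag{1.1}$$

Darolles, Florens and Renault (2002), hereafter DFR, measure the quality of the instruments by an index $\beta\le2$, the order of the Tikhonov regularization bias. They bound the squared estimation error by $N^{-\beta/(\beta+2)}$ and expect the true speed to be higher. They advise looking for instruments with $\beta\ge1$. They also argue, with a normal example, that a larger $W$ gives faster convergence.

The index depends on the unknown $\varphi$, however. An econometrician with several valid sets of instruments does not know which of them has a high index. This paper computes the cost of that ignorance in the jointly normal model, the running example of DFR. Earlier work falls into three groups.

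i) Minimax rates are known for a given set of instruments when the smoothness class is tied to the operator by a source or link condition (Hall and Horowitz (2005), Chen and Reiss (2011), Meunier, Li, Christensen and Gretton (2024)). Hoderlein and Holzmann (2011) treat normal designs, and Han, Lane and Sokullu (2026) treat weak instruments.

ii) The regularization parameter can be chosen from the data for a given operator (see e.g. Tan and Syrgkanis (2026)). The choice of the instruments themselves has been studied for finite dimensional parameters (Donald and Newey (2001)).

iii) Estimation over a finite union of convex sets is governed by pairs of these sets (Cai and Low (2004), Juditsky and Nemirovski (2021)). We use this principle. It does not by itself give a rate for ellipsoids with different axes, which is what different instruments produce.

We first find, for every normal design, the exact stability exponent of the inverse problem (Theorem 3.1). It is defined by an extremal function in $\mathbb C^p$, where $p$ is the number of regressors. The analytic content of this step is close to the description of Hilbert scales of analytic functions by Zakharyuta (1974). We then compute the least favorable exponents (Theorem 3.2). Finally we show that these are the minimax exponents under i.i.d. sampling when the first-stage $R^2$ is at most $1/6$ (Theorem 4.1). For a known order $\beta\ge1$, the infima over designs of all dimensions are:

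| The right set of instruments is | Exponent | At $\beta=2$ |
|---|---|---|
| known | $\beta/(\beta+1)$ | $2/3$ |
| one of several nested candidates | $\beta^2/(\beta^2+2\beta-1)$ | $4/7$ |
| one of several arbitrary candidates | $\max\{1/2,\ \beta/(\beta+2)\}$ | $1/2$ |

Thus the best exponent of DFR, $1/2$ at $\beta=2$, cannot be improved over all normal designs once there are two candidates. For $\beta>2$ their formula $\beta/(\beta+2)$ remains the exact worst case.

## 2 The instrumental regression and the candidate instruments

### 2.1 Definition

Let $Z\in\mathbb R^p$ and $W\in\mathbb R^q$. The *candidates* $W_1,\dots,W_K$ are subvectors of $W$, possibly overlapping. They are *nested* if each is a subvector of the next. The *design* is the law of $(Z,W)$ together with this list. It is held fixed as $N$ grows.

After a linear change of $Z$ we may take $Var(Z)=I$. Put

$$M=Var(E[Z\mid W]),\qquad M_k=Var(E[Z\mid W_k]).$$

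**Assumption H.1:** *The vector $(Z,W)$ is centered normal with nonsingular covariance $\Sigma$, and each $M_k$ is nonsingular.*

The last condition says that each candidate identifies $\varphi$ (DFR, Example 2.3). We have $0<M_k\le M\le\rho^2I$, where $\rho<1$ is the largest canonical correlation of $Z$ and $W$. Thus $\rho^2$ is the largest first-stage $R^2$.

We write $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean norms. Let $Tg=E[g(Z)\mid W]$, $T_kg=E[g(Z)\mid W_k]$, $A=T^*T$ and $A_k=T_k^*T_k$. Orders $\beta_1,\dots,\beta_K\ge1$ are given throughout.

**Definition 2.1:** *For a nonempty $S\subset\{1,\dots,K\}$ and an integer $s\ge1$,*

$$\Phi_S=\Big\{\sum_{k\in S}A_k^{\beta_k/2}v_k:\ \sum_{k\in S}\|v_k\|^2\le1\Big\},\qquad \Phi(s)=\bigcup_{|S|\le s}\Phi_S .$$

The set $\Phi_{\{k\}}$ is the ball of functions of index $\beta_k$ for $W_k$, in the form used by Darolles, Fan, Florens and Renault (2011). The class $\Phi(1)$ describes an unknown right candidate. A larger $s$ lets different components of $\varphi$ be served by different candidates.

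With $G_S=\sum_{k\in S}A_k^{\beta_k}$, the set $\Phi_S$ is the unit ball of the norm

$$\|g\|_S^2=\|G_S^{-1/2}g\|^2=\min\Big\{\sum_{k\in S}\|A_k^{-\beta_k/2}g_k\|^2:\ \sum_{k\in S}g_k=g\Big\}.\tag{2.1}$$

### 2.2 Hermite decomposition

Let $\mathcal H_n$ be the span of the Hermite polynomials in $Z$ of total degree $n$. Its complexification is isometric to the space of symmetric tensors of order $n$ on $\mathbb C^p$. For a matrix $R$, let $\Gamma(R)$ act on $\mathcal H_n$ as $R^{\otimes n}$. By Mehler's formula (Janson (1997), Chapter 4), $T$ preserves the Hermite degree, $A=\Gamma(M)$ and $A_k=\Gamma(M_k)$. Since $M_k^{\beta_k}\le M$,

$$G_S\le KA,\qquad\text{and}\qquad A\le\rho^{2n}I\ \text{ on }\mathcal H_n.\tag{2.2}$$

## 3 The degree of ill-posedness of the inverse problem

Assumption H.1 is maintained in this section, with no further restriction on $\rho$. Proofs are in the Appendix.

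### 3.1 The exponent of a design

Let $\mathbb B$ be the open unit ball of $\mathbb C^p$. We attach an ellipsoid to the full vector of instruments and one to each candidate:

$$D=M^{-1/2}\mathbb B,\qquad E_k=M_k^{\beta_k/2}\mathbb B,\qquad E_S=\bigcup_{k\in S}E_k .$$

Then $E_S\subset\rho\mathbb B$ and $\rho^{-1}\mathbb B\subset D$. A function is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on every complex line.

**Definition 3.1:** *The plurisubharmonic measure of $E_S$ in $D$, and the exponent of $S$, are*

$$u_S(y)=\sup\{v(y):\ v\text{ psh on }D,\ v\le1,\ v\le0\text{ on }E_S\},\qquad \tau_S=\inf_{|y|=1}u_S(y).$$

Since $E_S$ is open, the upper regularization of $u_S$ competes in the supremum, so $u_S$ is psh. It takes values in $[0,1]$ and is invariant under multiplication by complex numbers of modulus one. Hence $u_S(ry)$ is nondecreasing and convex in $\log r$. In particular $\tau_S<1$, and $u_S\ge\tau_S$ on $D\setminus\mathbb B$.

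**Theorem 3.1:** *As $\epsilon\to0$,*

$$\sup\{\|g\|:\ g\in\Phi_S,\ \|Tg\|\le\epsilon\}=\epsilon^{\tau_S+o(1)}.$$

*Moreover, for each $t<\tau_S$ there is a constant $C$ such that, whenever $0<\epsilon\le1$ and $\|g\|_S<\infty$,*

$$\|g\|^2\le C\epsilon^{2t}\big(\|g\|_S^2+\epsilon^{-2}\|Tg\|^2\big).\tag{3.1}$$

### 3.2 The case of one candidate

For a single candidate the exponent is given by a weighted geometric mean of matrices.

**Proposition 3.1:** *The exponent $\tau_{\{k\}}$ is the unique $t\in(0,1)$ for which the largest eigenvalue of*

$$M_k^{\beta_k/2}\big(M_k^{-\beta_k/2}M^{-1}M_k^{-\beta_k/2}\big)^tM_k^{\beta_k/2}\tag{3.2}$$

*equals one. It is at least $\beta_k/(\beta_k+1)$. Equality holds if and only if some eigenvector $v$ of $M_k$ satisfies $Mv=M_kv$.*

This makes precise the claim of DFR that more instruments increase the speed. Suppose that $M_k$ has distinct eigenvalues. Then one extra scalar instrument strictly raises the exponent, whatever $p$, if its partial covariance given $W_k$ with each canonical variate $v'Z$ is nonzero.

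**Example 3.1:** In Example 4.1 of DFR, $p=1$, $M_1=\rho_1^2$ and $M=\rho_1^2+\rho_2^2$. We get

$$\tau_{\{1\}}=\frac{\beta_1\log\rho_1^2}{\beta_1\log\rho_1^2+\log(\rho_1^2+\rho_2^2)}.$$

When $p=1$ the $E_k$ are concentric discs, so $\tau_S=\min_{k\in S}\tau_{\{k\}}$. With one regressor, having to choose does not lower the exponent.

### 3.3 Several candidates

With two regressors the choice can already be costly.

**Example 3.2:** Let $p=K=2$ and $\beta_1=\beta_2=\beta>1$. Appendix B.4 gives designs with $\tau_{\{1,2\}}\le(\beta+1)/(\beta+3)+\delta$, for any $\delta>0$. For small $\delta$ this is below $\beta/(\beta+1)$, and so below the exponent of either candidate.

The next result gives the largest possible loss.

**Theorem 3.2:** *Fix $K$, the orders $\beta_k\ge1$ and a nonempty $S$.*

i) *Over all designs satisfying H.1, in all dimensions,*

$$\inf\tau_S=\frac1{1+\min\{1,\ \sum_{k\in S}1/\beta_k\}}.$$

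ii) *Over those with nested candidates,*

$$\inf\tau_S=\frac1{2-\prod_{k\in S}(1-1/\beta_k)}.$$

*Both infima are unchanged if we require $\rho^2\le1/6$. In i) we may also require the candidates to be mutually independent.*

## 4 The statistical inverse problem

### 4.1 Estimation

**Assumption H.2:** *The observations $(y_i,z_i,w_i)$, $i=1,\dots,N$, are i.i.d. and satisfy (1.1), with $\varphi\in\Phi(s)$ and $E[U^2\mid W]\le\sigma^2$ for a fixed $\sigma>0$.*

**Assumption H.3:** $\rho^2\le1/6$.

Let $\mathcal P$ be the set of laws which satisfy H.2 and have the given design. Put $n=\lceil\log N/\log36\rceil$. For a polynomial $g$ of degree at most $2n$, define

$$L_S(g)=N\sup_\psi\frac{\big(N^{-1}\sum_i(y_i-g(z_i))\psi(w_i)\big)^2}{E[\psi(W)^2]}+\|g\|_S^2,\tag{4.1}$$

where $\psi$ runs over the nonzero polynomials of degree at most $n$. Let $\hat\Sigma$ be the sample covariance of $(Z,W)$. Let $\hat L_S$ be (4.1) with $E[\psi^2]$ and $\|g\|_S$ computed under the law $\mathcal N(0,\hat\Sigma)$.

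**Definition 4.1:** *The pair $(\hat\varphi,\hat S)$ minimizes $\hat L_S(g)$ over $|S|\le s$ and polynomials $g$ of degree at most $2n$. If $\hat\Sigma$ violates H.1, we set $\hat\varphi=0$.*

For each $S$ this is a finite dimensional Tikhonov problem with parameter $1/N$. All the instruments enter the moment conditions, and the candidates enter only the penalty. The estimator does not require the exponent to be computed.

### 4.2 Speed of convergence

**Theorem 4.1:** *Let $\tau=\min_{1\le|S|\le2s}\tau_S$. Under Assumptions H.1–H.3:*

i) *for every $t<\tau$, $\ \sup_{P\in\mathcal P}P(\|\hat\varphi-\varphi\|^2>N^{-t})\to0$;*

ii) *for every $t>\tau$ and every sequence of estimators $\tilde\varphi$, even one which uses $\Sigma$,*

$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal P}P(\|\tilde\varphi-\varphi\|^2>N^{-t})\ge1/2.$$

Theorems 3.2 and 4.1 together give the following.

**Corollary 4.1:** *Let all the $\beta_k$ equal $\beta\ge1$, and let $\ell=\min(2s,K)$. Over designs of all dimensions satisfying H.1 and H.3, the infimum of the minimax exponent is $\max\{1/2,\beta/(\beta+\ell)\}$. Over those with nested candidates it is $1/(2-(1-1/\beta)^\ell)$.*

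The table of the Introduction corresponds to $\ell=1$ and $\ell=2$.

## 5 Concluding Remarks

Under H.1–H.3 the cost of choosing the instruments is an exact power of $N$, determined by the first-stage covariance matrices. Several questions remain open.

i) We determine exponents only. The factors $N^{o(1)}$ are not identified, and they depend on the design.

ii) The designs which approach the infima of Theorem 3.2 have a growing number of regressors. We do not know the worst case for a fixed $p\ge2$.

iii) Assumption H.3 controls normal tails in both parts of Theorem 4.1. Section 3 does not need it, but we make no claim about i.i.d. sampling with a stronger first stage.

iv) The orders $\beta_k$ are treated as known.

# APPENDIX

## A Proofs

Constants $C$ in this appendix may depend on the design and may change from line to line.

### A.1 Proof of Theorem 3.1

Write $u=u_S$ and $\tau=\tau_S$. We use two classical results.

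* **Hörmander (1990, Theorem 4.4.2).** Let $D$ be a bounded convex domain, $v$ psh on $D$, and $f$ a smooth compactly supported $\bar\partial$-closed $(0,1)$-form. Then $\bar\partial w=f$ has a solution with $\int_D|w|^2e^{-v}\le C_D\int_D|f|^2e^{-v}$.
* **Poletsky (1991).** Let $f$ be upper semicontinuous on a domain $D$. Its largest psh minorant equals, at $y$, the infimum of the mean of $f\circ\xi$ on the unit circle. The infimum is over holomorphic maps $\xi$ from a neighborhood of the closed unit disc to $D$ with $\xi(0)=y$.

**Upper bound.** To a tensor $g\in\mathcal H_n$ attach the homogeneous polynomial $P_g(y)=g\cdot y^{\otimes n}$, with the bilinear pairing. Integration of monomials and a change of variables give, for real symmetric $R>0$,

$$\int_{R\mathbb B}|P_g|^2=c_n(\det R)^2\|\Gamma(R)g\|^2,\tag{A.1}$$

where $c_n>0$ depends only on $n$ and $p$.

Take $\delta>0$ with $e^\delta\rho<1$. Let $\chi$ be a smooth cutoff equal to one near $\overline{\mathbb B}$ and supported in $e^\delta\mathbb B$. Apply Hörmander's theorem with $f=P_g\bar\partial\chi$ and $v=2u\log(1/\epsilon)$. Since $u\ge\tau$ on the support of $f$,

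$$\int_D|w|^2\epsilon^{2u}\le C_\delta\,c_ne^{2\delta n}\epsilon^{2\tau}\|g\|^2 .$$

The function $F=\chi P_g-w$ is holomorphic on $D$. Let $P_{g''}$ be its homogeneous part of degree $n$, and put $g'=g-g''$. Taking this part is a contraction in $L^2(D)$ and in each $L^2(E_k)$.

On $E_k$, for $k\in S$, we have $P_g-F=w$ and $u=0$. On $D$ we have $u\le1$. So (A.1) gives

$$\|G_S^{1/2}g'\|\le C_\delta e^{\delta n}\epsilon^{\tau}\|g\|,\qquad \|A^{-1/2}g''\|\le C_\delta e^{\delta n}\epsilon^{\tau-1}\|g\|.$$

From $\|g\|^2=\langle g,g'\rangle+\langle g,g''\rangle$ we obtain

$$\|g\|\le C_\delta e^{\delta n}\epsilon^\tau\big(\|g\|_S+\epsilon^{-1}\|Tg\|\big).$$

For a general $g$, square this inequality and sum over the degrees $n\le\log(1/\epsilon)/\log(1/\rho)$. By (2.2), the other degrees contribute at most $K\epsilon^2\|g\|_S^2$. As $\delta$ is arbitrarily small, (3.1) follows.

**Lower bound, step 1: a disc.** Fix $t^*\in(\tau,1)$. The set $\{u<t^*\}$ is open and meets the unit sphere, so it contains a point $y$ with $|y|>1$.

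Apply Poletsky's theorem to the indicator of $D\setminus E_S$. We get a disc $\xi$ with $\xi(0)=y$, and a finite union $J$ of disjoint closed arcs, such that $\xi(J)\subset E_S$ and $J$ has normalized length above $1-t^*$. The set $J$ is not the whole circle, since $y\notin\mathbb B$.

Let $\eta$ be holomorphic on the disc, with real part the Poisson integral of the indicator of the complement of $J$. Then $\operatorname{Re}\eta(0)<t^*$. At the endpoints of the arcs, $|\operatorname{Im}\eta|\to\infty$. At the other boundary points, $\operatorname{Re}\eta$ tends to $0$ or $1$. Hence $\eta$ is a proper map, of some finite degree $\nu$, onto the strip $0<\operatorname{Re}z<1$. It has finitely many critical values, since $\eta'$ is rational.

Outside any neighborhood of $J$, $\operatorname{Re}\eta$ is bounded away from zero. Therefore $\xi(\zeta)\in E_S$ whenever $\operatorname{Re}\eta(\zeta)$ is small enough.

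**Step 2: a saddle point.** Put $x=y/|y|$ and $h(\zeta)=\langle\xi(\zeta),x\rangle$. Choose $\zeta'$ near $0$ such that $|h(\zeta')|>1$, the number $t=\operatorname{Re}\eta(\zeta')$ is below $t^*$, and the line $\operatorname{Re}z=t$ carries no critical value. After adding an imaginary constant to $\eta$, we have $\eta(\zeta')=t$. Near this line $\eta$ has holomorphic inverse branches $\zeta_1,\dots,\zeta_\nu$.

Take $c>0$ with $e^{2c}<|h(\zeta')|$. The function $|h(\zeta_l(t+ib))|e^{-cb^2}$ has a maximum $\mu>e^{2c}$ over $l$ and real $b$. Say it is reached at $l=1$ and $b=b_0$. Put $z_0=t+ib_0$ and

$$\kappa(z)=\exp\{c(z-t)^2+c(z-z_0)^2-\lambda(z-t)\},\qquad F_l(z)=h(\zeta_l(z))\kappa(z).$$

Here $\lambda$ is the logarithmic derivative of $h(\zeta_1(z))e^{c(z-t)^2}$ at $z_0$. It is real, because the modulus is maximal there along the vertical line. Thus

$$F_1'(z_0)=0,\qquad |F_1(z_0)|=\mu,\qquad |F_l(t+ib)|\le\mu e^{-c(b-b_0)^2}.\tag{A.2}$$

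**Step 3: the functions.** Let $\varpi$ be a polynomial equal to $1$ at $\zeta_1(z_0)$ and to $0$ at the other $\zeta_l(z_0)$. For $0<a<1$ define an element of the complexified $\mathcal H_n$ by

$$g_n=\int_{\mathbb R}\kappa(a+ib)^n\sum_{\eta(\zeta)=a+ib}\varpi(\zeta)\,\xi(\zeta)^{\otimes n}\,db .$$

The sum, counted with multiplicity, is bounded and holomorphic on the strip. By Cauchy's theorem $g_n$ does not depend on $a$.

We have $|\kappa(a+ib)|\le e^{2c-\lambda(a-t)-cb^2}$. Also $\|\xi^{\otimes n}\|_S\le1$ for $\xi\in E_S$, and $\|T\xi^{\otimes n}\|\le1$ for $\xi\in D$. Letting $a\to0$ and $a\to1$ gives

$$\|g_n\|_S\le C_0e^{2cn+\lambda tn},\qquad \|Tg_n\|\le C_0e^{2cn-\lambda(1-t)n}.$$

With $a=t$ we get $\langle g_n,x^{\otimes n}\rangle=\sum_l\int\varpi(\zeta_l)F_l^n\,db$. Substitute $b=b_0+r/\sqrt n$. By (A.2) and dominated convergence, only $l=1$ survives:

$$\sqrt n\,F_1(z_0)^{-n}\langle g_n,x^{\otimes n}\rangle\to\int e^{-Hr^2}dr=\sqrt{\pi/H}\ne0,$$

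where $H=F_1''(z_0)/(2F_1(z_0))$ has real part at least $c$. Since $\mu>e^{2c}$, we have $\|g_n\|\ge C_0e^{2cn}$ for all large $n$.

Dividing $g_n$ by $C_0e^{2cn+\lambda tn}$ gives $\tilde g_n$ with

$$\|\tilde g_n\|_S\le1,\qquad\|T\tilde g_n\|\le e^{-\lambda n},\qquad\|\tilde g_n\|\ge e^{-\lambda tn}.$$

By (2.2), $\|\tilde g_n\|\to0$, so $\lambda>0$. The real or the imaginary part of $\tilde g_n$ keeps both upper bounds and at least half the norm. Taking $n=\lceil\lambda^{-1}\log(1/\epsilon)\rceil$ shows that the supremum in the theorem exceeds $\epsilon^{t^*}$ for all small $\epsilon$. ∎

### A.2 Proof of Proposition 3.1

We begin with a family of test functions.

**Lemma A.1:** *Let $X$ be invertible, $\Lambda$ diagonal with entries $\Lambda_i>1$, and $v\in\mathbb C^p$ a unit vector. There is a psh function $\psi$ on $\mathbb C^p$ such that, for every real $a$, $\psi\le a$ on $X\Lambda^a\mathbb B$ and $\psi(X\Lambda^av)=a$.*

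**Proof.** Summing over the $i$ with $v_i\ne0$, take

$$\psi(x)=\frac{\sum_i|v_i|^2\log\big(|(X^{-1}x)_i|/|v_i|\big)}{\sum_i|v_i|^2\log\Lambda_i}.$$

The bound follows from Jensen's inequality, $\sum_i|v_i|^2\log(|w_i|/|v_i|)\le\log|w|$. ∎

Write $\beta=\beta_k$, $M_k^\beta=XX'$ and $M^{-1}=X\Lambda^2X'$, with $\Lambda>I$ diagonal. Then $E_k=X\mathbb B$, $D=X\Lambda\mathbb B$, and the matrix (3.2) is $X\Lambda^{2t}X'$.

Let $|v|=1$ and $0<t<1$. Lemma A.1 gives $u_{\{k\}}(X\Lambda^tv)\ge t$. For $r<1$, the three lines theorem for the bounded subharmonic function $z\mapsto u_{\{k\}}(rX\Lambda^zv)$ bounds its value at $t$ by $t$. Letting $r\to1$, we get $u_{\{k\}}(X\Lambda^tv)=t$. So $\tau_{\{k\}}$ is the first $t$ at which the growing ellipsoid $X\Lambda^t\overline{\mathbb B}$ meets the unit sphere. This proves the first claim.

Put $t_0=\beta/(\beta+1)$, $P=M_k^{-1-\beta}$ and $Q=M_k^{-\beta/2}M^{-1}M_k^{-\beta/2}\le P$. At $t_0$ the matrix (3.2) equals $I-M_k^{\beta/2}(P^{t_0}-Q^{t_0})M_k^{\beta/2}$. For a constant $c>0$,

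$$P^{t_0}-Q^{t_0}=c\int_0^\infty r^{t_0}\big[(r+Q)^{-1}-(r+P)^{-1}\big]dr,$$

and the integrand is positive semidefinite. Hence $\tau_{\{k\}}\ge t_0$, with equality exactly when this difference has a null vector $w\neq0$.

Such a $w$ satisfies $(P-Q)(r+P)^{-1}w=0$ for all $r>0$. So $P-Q$ annihilates each component of $w$ in the eigenspaces of $P$. A nonzero component $v$ is an eigenvector of $M_k$ with $Mv=M_kv$. Conversely, such a $v$ is an eigenvector of $P$ and $Q$ with the same eigenvalue, hence a null vector. ∎

### A.3 Proof of Theorem 3.2

We prove here that $\tau_S$ is at least the stated values. Appendix B constructs designs which approach them.

Fix $|y|=1$. Apply Lemma A.1 with $X$ orthogonal, $X\Lambda X'=M_k^{-1/2}$ and $v=X'y$. This gives a psh function $\psi_k$ with $\psi_k(y)=0$ and $\psi_k\le a$ on $M_k^{-a/2}\mathbb B$. In particular:

* $\psi_k\le1$ on $D$, because $M_k\le M$;
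* $\psi_k\le0$ on every $E_j$, and $\psi_k\le-\beta_k$ on $E_k$;
* $\psi_k\le-1$ on $E_j$ if $M_j\le M_k$, because then $E_j\subset M_k^{1/2}\mathbb B$.

The function $\psi_0$ built in the same way from $M$ is at most $1$ on $D$ and at most $-1$ on every $E_j$.

Suppose that weights $w_k\ge0$ satisfy $\sum w_k\psi_k\le-1$ on $E_S$. Then $(1+\sum w_k\psi_k)/(1+\sum w_k)$ competes in Definition 3.1, so

$$u_S(y)\ge\frac1{1+\sum w_k}.$$

For i), take either $w_0=1$ alone, or $w_k=1/\beta_k$ for $k\in S$.

For ii), with all indices in $S$, take $w_k=\beta_k^{-1}\prod_{l>k}(1-1/\beta_l)$. Then $\beta_jw_j+\sum_{k>j}w_k=1$ for each $j$, and $\sum w_k=1-\prod(1-1/\beta_k)$. ∎

### A.4 Proof of Theorem 4.1

**Moment bounds.** Write $\Gamma_2=\Gamma(\sqrt2\,I)$. Nelson's theorem (Janson (1997), Chapter 5) states that, for $1<a\le b$, $\Gamma(R)$ is a contraction from $L^a$ to $L^b$ when $\|R\|^2\le(a-1)/(b-1)$. It applies also between two normal spaces, hence to $T$ with $\|R\|=\rho$.

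We get $\|g\|_{L^3}\le\|\Gamma_2g\|$ and, by H.3, $\|Th\|_{L^4}\le\|h\|_{L^{3/2}}$. For a polynomial $\psi$ of degree at most $n$, these bounds and Hölder's inequality give

$$\|T(g^2)\|_{L^4}\le\|\Gamma_2g\|^2,\qquad E[g(Z)^2\psi(W)^2]\le2^n\|\Gamma_2g\|^2\|\psi\|^2.\tag{A.3}$$

Put $Q_S(d)=N\|Td\|^2+\|d\|_S^2$. By (2.2),

$$\|d\|^2\le\sqrt K\|d\|_S\|Td\|\le C6^{-n}Q_S(d).$$

The component $d_j$ of degree $j$ also satisfies $\|d_j\|^2\le K6^{-j}\|d_j\|_S^2$. Use the first bound for $j\le n$ and the second for $j>n$. This gives

$$\|\Gamma_2d\|^2=\sum_j2^j\|d_j\|^2\le C3^{-n}Q_S(d).\tag{A.4}$$

**The estimated covariance.** Here we do not normalize $V=Var(Z)$. For a polynomial $g$, put $g^V=\exp(\frac12\sum V_{ij}\partial_i\partial_j)g$. When $V=I$ this map sends Hermite polynomials to monomials. Hence, for a standard complex normal vector $\zeta$,

$$\|A_k^{-\beta_k/2}g\|^2=E|g^V(R\zeta)|^2,\qquad R=V^{1/2}M_k^{-\beta_k/2},$$

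where $M_k$ refers to $V^{-1/2}Z$. Both $V$ and $R$ are continuous in $\Sigma$.

On polynomials of degree at most $2n$, replacing $R$ by $\hat R$ changes this norm by a factor at most $\max(\|R^{-1}\hat R\|,\|\hat R^{-1}R\|)^{2n}$. Replacing $V$ by $\hat V$ applies $\exp(\frac12\sum(\hat V-V)_{ij}\partial_i\partial_j)$ to $g^V$, and each $\partial_i\partial_j$ has operator norm $O(n)$ on these polynomials.

Since $\hat\Sigma$ is consistent, the true and estimated norms agree up to a factor $e^{o_P(n)}=N^{o_P(1)}$. The same holds for $\|\psi\|$, and by (2.1) for $\|g\|_S$. So $\hat L_S$ and $L_S$ agree up to such a factor, uniformly in $g$. All stochastic orders here and below are uniform over $\mathcal P$.

**Proof of i).** Let $(\psi_a)$ be an orthonormal basis of the polynomials in $W$ of degree at most $n$. It has $O(n^q)$ elements. Let $m(g)$ be the vector of sample means of $(Y-g(Z))\psi_a(W)$, so that

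$$L_S(g)=N|m(g)|^2+\|g\|_S^2.$$

Suppose $\varphi\in\Phi_{S_0}$ with $|S_0|\le s$, and let $\varphi^0$ be its truncation at Hermite degree $2n$. Then $\|\varphi^0\|_{S_0}\le1$ and

$$\|\varphi-\varphi^0\|^2\le K/N,\qquad\|\Gamma_2(\varphi-\varphi^0)\|^2\le K9^{-n}.$$

Since $T$ preserves degrees, $m(\varphi^0)$ has mean zero. By H.2 and (A.3), $NE|m(\varphi^0)|^2=O(n^q)$. The definition of $\hat\varphi$ therefore gives $L_{\hat S}(\hat\varphi)\le N^{o_P(1)}$.

Put $d=\hat\varphi-\varphi^0$ and $S=\hat S\cup S_0$. Both $\|d\|_S^2$ and $N|m(\varphi^0)-m(\hat\varphi)|^2$ are then at most $N^{o_P(1)}$. Now

$$m(\varphi^0)-m(\hat\varphi)=(\langle Td,\psi_a\rangle)_a+\Delta d,$$

where $\Delta d$ is the vector of centered sample means of $d(Z)\psi_a(W)$.

Expand $d$ in the $O(n^p)$ orthonormal Hermite polynomials $h_b$ of degree at most $2n$. By the Cauchy–Schwarz inequality,

$$|\Delta d|^2\le\|\Gamma_2d\|^2\sum_b2^{-\deg h_b}|\Delta h_b|^2 .$$

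By (A.3) the sum has mean $O(n^{p+q}2^n/N)$. With (A.4),

$$N|\Delta d|^2\le O_P\big(n^{p+q}(2/3)^n\big)Q_S(d)=o_P(1)Q_S(d).$$

The part of $Td$ of degree above $n$ has squared norm at most $K36^{-n}\|d\|_S^2\le K\|d\|_S^2/N$. Altogether $Q_S(d)\le N^{o_P(1)}+o_P(1)Q_S(d)$, so $Q_S(d)\le N^{o_P(1)}$.

Since $|S|\le2s$, inequality (3.1) with $\epsilon=N^{-1/2}$ gives $\|d\|^2\le N^{-t'+o_P(1)}$ for every $t'<\tau$. As $\tau<1$, the truncation error $K/N$ is negligible.

**Proof of ii).** Take $S$ with $|S|\le2s$ and $\tau_S=\tau$. Apply Theorem 3.1 with $\epsilon=N^{-1/2}/\log N$. For large $N$ it gives $d\in\Phi_S$ with $\|d\|^2>4N^{-t}$ and $N\|Td\|^2\to0$. Splitting $S$ into two parts, we write $d=\varphi-\varphi'$ with $\varphi,\varphi'\in\Phi(s)$.

Let $e\sim\mathcal N(0,\sigma^2/2)$ be independent of $(Z,W)$, and let $\Omega=\{T(d^2)(W)\le\sigma^2/2\}$. Consider the two laws

$$Y=\varphi(Z)+e,\qquad Y=\varphi'(Z)+\big(d(Z)-Td(W)\big)1_\Omega+e .$$

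Both belong to $\mathcal P$, with instrumental regressions $\varphi$ and $\varphi'$. By (A.3), (A.4) and Markov's inequality, $P(\Omega^c)\le C81^{-n}=o(1/N)$.

On $\Omega$ the second equation reads $Y=\varphi(Z)-Td(W)+e$. A sample from this last equation has Kullback divergence $N\|Td\|^2/\sigma^2\to0$ from a sample from the first law. So the two sample distributions are at total variation distance $o(1)$.

No function is within squared distance $N^{-t}$ of both $\varphi$ and $\varphi'$. The two error probabilities therefore add up to at least $1-o(1)$. ∎

## B Least favorable designs

We use the following maximum principle. A bounded subharmonic function on the disc is nonpositive if its upper limit is nonpositive at all but finitely many boundary points.

In this appendix constants may depend on $K$, the orders and an integer $m$. They do not depend on the small parameter $\theta\in(0,1)$.

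### B.1 The designs

Let $p=1+Km$, with orthonormal basis $e_0$ and $e_{k,i}$ for $k\le K$ and $1\le i\le m$. *Block $k$* is the span of the $e_{k,i}$. Put

$$r_i=i/m,\qquad v_{k,i}=e_{k,i}+\theta^{1-r_i}e_0 .$$

We define a symmetric matrix $R_k$. Apply the Gram–Schmidt process to $v_{k,1},\dots,v_{k,m},e_0$, in this order. Give the resulting vectors the eigenvalues $\theta^{r_1},\dots,\theta^{r_m},\theta$. On the blocks $j<k$, let $R_k=I$. On the blocks $j>k$, let $R_k=I$ for part i) of Theorem 3.2 and $R_k=\theta I$ for part ii).

Then $\theta I\le R_k\le I$ and, for $\beta>0$,

$$|R_k^{-\beta}v_{k,i}|\le2\theta^{-\beta r_i},\qquad|R_k^{-\beta}e_0|\le\theta^{-\beta},\qquad|R_ke_0|\le C\theta.\tag{B.1}$$

The first bound holds because $v_{k,i}$ lies in the span of the first $i$ eigenvectors. For the last, note that a unit vector $\sum_{l\le i}c_lv_{k,l}$ has $\sum c_l^2\le1$. Its inner product with $e_0$ is thus at most $\sqrt m\,\theta^{1-r_i}$ in absolute value. Hence $|R_ke_0|^2\le(m^2+1)\theta^2$.

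Let $X_1,\dots,X_K$ be independent standard normal vectors in $\mathbb R^p$. Below, $V$ is an independent centered normal vector chosen so that $Var(Z)=I$.

*For part i)*, take $M_k=R_k^2/(6K)$, $W_k=X_k$ and $Z=\sum M_k^{1/2}X_k+V$. Then $M=\sum M_k$.

*For part ii)*, let $j<k$, and let $\bar x$ be the component of $x$ in blocks $1,\dots,j$. By (B.1),

$$|R_jx|\le C(\theta|x|+|\bar x|)\le2C|R_kx|.$$

So there are constants $c_k>0$ such that $M_k=c_kR_k^2$ is increasing in $k$ and $M_K\le I/6$. With $M_0=0$, take $W_k=(X_1,\dots,X_k)$ and $Z=\sum(M_k-M_{k-1})^{1/2}X_k+V$. Then $M=M_K$.

In both cases $W=(X_1,\dots,X_K)$, Assumptions H.1 and H.3 hold, and $|M^{1/2}e_0|\le C\theta$. Thus $D$ contains $ze_0$ for $|z|<1/(C\theta)$. Convexity in $\log|z|$ gives, for $0<\alpha<1$ and small $\theta$,

$$u_S(\alpha e_0)=0\quad\Longrightarrow\quad\tau_S\le u_S(e_0)\le\frac{\log(1/\alpha)}{\log(1/\alpha)+\log(1/(C\theta))}.\tag{B.2}$$

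Put $\bar\beta=\max_k\beta_k$ and $\delta=2\bar\beta/m$. Write the value claimed in Theorem 3.2 as $\gamma/(\gamma+1)$. We show below that $u_S(\theta^{\gamma+\delta}e_0)=0$ for small $\theta$. The theorem then follows from (B.2), by letting $\theta\to0$ and then $m\to\infty$.

**Lemma B.1:** *Let $J$ be an arc. Let $a,b$ be holomorphic on the disc with $a(0)=b(0)$. Suppose that $\operatorname{Re}a$ is the Poisson integral of a step function with values in $[1,\bar\beta]$, and that $\operatorname{Re}b$ is the Poisson integral of $\beta_k1_J$. Then there is a holomorphic map $f$ into block $k$, continuous up to the circle except at the jumps, such that:*

i) *$f(0)=0$, and every coordinate of $f$ is bounded by $2\theta^{\delta/2}$;*

ii) *$|R_k^{-\beta_k}(\theta^{\delta+a}e_0+f)|\le C\theta^{\delta/2}$ on $J$, away from the jumps.*

**Proof.** Put $a_i=(1-r_i)a+r_ib$ for $0\le i\le m$, and

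$$f_i=\theta^{\delta+r_i-1}\big(\theta^{a_{i-1}}-\theta^{a_i}\big),\qquad f=\sum_{i=1}^m f_ie_{k,i}.$$

Then $f(0)=0$. We have $\operatorname{Re}a_i+r_i-1\ge r_i\operatorname{Re}b$ and $|\operatorname{Re}(a_i-a_{i-1})|\le\bar\beta/m=\delta/2$. Hence

$$|f_i|\le2\theta^{\delta/2+r_i\operatorname{Re}b},$$

which gives i). The sum $\sum\theta^{1-r_i}f_i$ telescopes to $\theta^\delta(\theta^a-\theta^b)$. Therefore

$$\theta^{\delta+a}e_0+f=\theta^{\delta+b}e_0+\sum_if_iv_{k,i}.$$

On $J$ we have $\operatorname{Re}b=\beta_k$, and ii) follows from (B.1). ∎

### B.2 Independent candidates

If $\sum_{k\in S}1/\beta_k>1$, we first raise the orders until this sum equals one. This shrinks $E_S$ and can only raise $\tau_S$. So we may assume that $\gamma=(\sum_{k\in S}1/\beta_k)^{-1}\ge1$.

Partition the circle into arcs $J_k$, $k\in S$, of normalized lengths $\gamma/\beta_k$. Apply Lemma B.1 to each $J_k$, with $a\equiv\gamma$ and $b(0)=\gamma$, to obtain maps $f^{(k)}$. Consider the disc

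$$\xi=\theta^{\delta+\gamma}e_0+\sum_{k\in S}f^{(k)}.$$

Since $R_k=I$ on the other blocks, $|R_k^{-\beta_k}\xi|\le C\theta^{\delta/2}$ on $J_k$. For small $\theta$ the disc thus lies in $\mathbb B$ and maps the interior of $J_k$ into $E_k$. The maximum principle for $u_S\circ\xi$ gives $u_S(\theta^{\delta+\gamma}e_0)=u_S(\xi(0))=0$. ∎

### B.3 Nested candidates

All indices here run over $S$. Define $\gamma_k\in[1,\beta_k]$ by

$$1-1/\gamma_k=\prod_{l\ge k}(1-1/\beta_l).$$

Let $\Omega_k$ be the set of points $ze_0+x$ such that $|z|\le\theta^{\delta+\gamma_k}$, $x$ lies in the blocks $j<k$, and every coordinate of $x$ is bounded by $2\theta^{\delta/2}$. We show by downward induction that $u_S=0$ on $\Omega_k$ for small $\theta$.

For the last index, $\gamma_k=\beta_k$ and $\Omega_k\subset E_k$ by (B.1).

Otherwise let $k'$ be the index following $k$, and let $J$ be an arc of normalized length $\omega=\gamma_k/\beta_k$. The definition of $\gamma_k$ gives

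$$\omega+(1-\omega)\gamma_{k'}=\gamma_k .$$

We may therefore apply Lemma B.1 with $\operatorname{Re}a=1$ on $J$, $\operatorname{Re}a=\gamma_{k'}$ off $J$, and $a(0)=b(0)=\gamma_k$. Every point of $\Omega_k$ is the center of a disc

$$\xi=x+z'\big(\theta^{\delta+a}e_0+f\big),\qquad|z'|\le1 .$$

Apart from the endpoints, this disc maps $J$ into $E_k$, since $R_k=I$ on the earlier blocks. It maps the rest of the circle into $\Omega_{k'}$. The function $u_S$ is upper semicontinuous and vanishes on both sets. By the maximum principle it vanishes at the center.

For the first index $\gamma_k=\gamma$, which completes the proof. ∎

### B.4 About Example 3.2

Let $e_0,e_1$ be an orthonormal basis of $\mathbb R^2$, and put $v_\pm=e_1\pm\theta e_0$. Let $R_\pm$ have eigenvalue $1$ on $v_\pm$ and $\theta$ on its orthogonal complement. Take two independent candidates with $M_\pm=R_\pm^2/12$. Since $|R_\pm e_0|\le2\theta$, the implication (B.2) holds.

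With $\alpha=c\,\theta^{(\beta+1)/2}$ and $f=\alpha(\zeta-\zeta^{-1})/(2\theta)$, put

$$\xi(\zeta)=fv_++\alpha\zeta^{-1}e_0=fv_-+\alpha\zeta e_0$$

on the annulus $\theta^{(\beta-1)/2}\le|\zeta|\le\theta^{-(\beta-1)/2}$.

On both boundary circles $|f|\le c$. On the outer circle $|\alpha/\zeta|=c\,\theta^\beta$, and on the inner circle $|\alpha\zeta|=c\,\theta^\beta$. For a small constant $c$, the outer circle is thus mapped into $E_+$ and the inner one into $E_-$.

The maximum principle gives $u_S(\alpha e_0)=u_S(\xi(1))=0$. By (B.2),

$$\limsup_{\theta\to0}\tau_{\{1,2\}}\le\frac{\beta+1}{\beta+3}.\qquad∎$$
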